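\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{stmaryrd}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{theoremexplore}{Exploration}
\newtheorem*{theoremgreedy}{Greediness}

\newcommand{\ramp}{Value-Ramp}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\clamp}[1]{\llbracket #1\rrbracket}
\newcommand{\start}{S^{\mathrm{start}}}
\newcommand{\pref}{\mathit{pref}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\low}{\mathit{low}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\pocket}{\mathit{pocket}}
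\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\proofapp}[1]{\textit{(Proof in Appendix~\ref{#1}.)}}

\begin{document}

\title{What \ramp\ can learn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly the restartable tasks on which the greedy \ramp\ agent learns to avoid rewardless cycles, for arbitrary nonnegative rewards and arbitrary initial values. Recognizing these tasks is coNP-complete. We also determine exactly the connected tasks on which the values of the exploring agent converge. Previously, only sufficient conditions were known for both questions.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\label{sec:intro}

\ramp\ is a reinforcement learning algorithm proposed by \citet{avdb2016}. It keeps a natural number $V(s,a)$ for every state $s$ and action $a$, and it rates a state by $V[s]=\max_a V(s,a)$. When action $a$ leads from $s$ to $s'$ with reward $R(s,a)$, the algorithm adds
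\[
    \max(V[s'],R(s,a))-K-V[s]
\]
to $V(s,a)$ and replaces a negative outcome by zero. Here $K\geq 1$ is a constant. Since nothing is averaged, nondeterminism can keep the values moving forever, and the usual convergence theory of Q-learning \citep{watkins1992} does not apply.

Ameloot and Van den Bussche prove two convergence theorems. By their Theorem~3.1, an exploring agent finds the optimal values if the task is deterministic and connected. By their Theorem~4.6, a greedy agent eventually stops walking in cycles without reward if the task restarts after every reward and four further assumptions hold:
\begin{enumerate}[label=(\roman*)]
    \item all nonzero rewards equal one number $M$, which exceeds $K$ times the number of states;
    \item all initial values are below $M$;
    \item the start states are reducible, meaning that reward can be forced from them;
    \item every non-reducible state has a path through non-reducible states to every start state.
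\end{enumerate}
They leave open whether (ii) can be removed, what the learnable navigation problems look like, and whether the exploration theorem extends to nondeterministic tasks. We answer these three questions by replacing both sufficient conditions with exact ones.

\begin{theoremexplore}[Theorem~\ref{theo:explore}]
On a connected task there are only two possibilities. If every state has an action whose outcomes are all optimal, then every exploring run converges to the optimal values. Otherwise the state values converge in no exploring run.
\end{theoremexplore}

\begin{theoremgreedy}[Theorem~\ref{theo:greedy} and Theorem~\ref{theo:conp}]
This is our main result. We drop all of (i)--(iv), and give a condition on the task that is necessary and sufficient for all greedy runs to stop cycling without reward. The condition rests on the observation that the agent judges a state by the way it last left that state. A loop can therefore stay unnoticed if it must be left at the state where it was entered. It turns out that initial values play no role: if all runs from zero values succeed, then all runs succeed. The earlier theorem follows as a special case, now without~(ii) and with several reward quantities (Corollary~\ref{corol:easy}). Deciding the condition is coNP-complete, so no polynomial-time test can be exact unless $\mathrm{P}=\mathrm{NP}$.
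\end{theoremgreedy}

We know of no intervening improvement of the two theorems. The closest related results concern other learning rules. \citet{avdb2015} show that an agent that explicitly detects cycles converges when all states are reducible. \citet{jehiel2005} show that a greedy player who overwrites the value of each move by the latest payoff eventually always wins a repeated game on a tree, provided a winning strategy exists. \citet{heger1994} handles nondeterminism by storing the worst outcome seen so far, and \citet{koenig1996} bound the time that this rule and Q-learning need to reach a goal. By comparison, \ramp\ faces cycles without detecting them, and it forgets a bad outcome as soon as a good one overwrites it.

\paragraph*{Outline}
Section~\ref{sec:alg} recalls the model. Section~\ref{sec:explore} treats exploration and Section~\ref{sec:greedy} treats greedy navigation; the two can be read independently. Section~\ref{sec:conclusion} lists open questions. The appendix contains the remaining proof details.

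\section{\ramp\ algorithm}
\label{sec:alg}

The model is that of \citet{avdb2016}. An integer $K\geq1$ is fixed throughout, and we write $\clamp{x}=\max(x,0)$.

\subsection{Basic definitions}

A \emph{task} $T=(S,\start,A,\delta,R)$ consists of finite nonempty sets $S$ of states, $\start\subseteq S$ of start states, and $A$ of actions, together with a nonempty successor set $\delta(s,a)\subseteq S$ and a reward $R(s,a)\in\nat$ for each pair $(s,a)$.

An \emph{edge} is a triple $(s,a,s')$ with $s'\in\delta(s,a)$. It \emph{departs} from $s$. It is \emph{rewarding} if $R(s,a)>0$ and \emph{rewardless} otherwise. A \emph{path} is a possibly empty sequence of consecutive edges. A \emph{cycle} is a nonempty path that ends where it begins, and it is \emph{simple} if it departs from no state twice. A \emph{reward path} is a path whose last edge is its only rewarding edge. States that cannot be reached from $\start$ have no influence on the agent, so we assume that they have been deleted.

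For a \emph{value function} $V:S\times A\to\nat$, we put $V[s]=\max_aV(s,a)$ and $\pref(s,V)=\set{a\mid V(s,a)=V[s]}$. The actions in $\pref(s,V)$ are \emph{preferred} at $s$. A path is preferred if the action of each of its edges is preferred at the state from which that edge departs.

A \emph{configuration} is a pair $(s,V)$. The \emph{transition} from $(s,V)$ along an edge $(s,a,s')$ leads to $(s',V')$, where $V'$ agrees with $V$ except that
\begin{equation}\label{eq:update}
    V'(s,a)=\clamp{V(s,a)+\max(V[s'],R(s,a))-K-V[s]}.
\end{equation}
We say that the transition \emph{writes} the number $V'(s,a)$. With the nondecreasing function $f_{s,a}(x)=\clamp{\max(x,R(s,a))-K}$, we have
\begin{equation}\label{eq:write}
    V'(s,a)\leq f_{s,a}(V[s']),\qquad\text{with equality if }a\in\pref(s,V).
\end{equation}
A \emph{walk} is a sequence of consecutive transitions. It is \emph{closed} if it is nonempty and ends in its first configuration. So paths move through states, and walks move through configurations.

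\subsection{Runs and their classes}

The \emph{exploring graph} has the configurations as vertices and all transitions as arcs. The \emph{greedy graph} keeps only the transitions whose action is preferred. An \emph{exploring run} (\emph{greedy run}) is an infinite walk in the exploring graph (greedy graph) that begins at a start state, with any value function, and that is fair: whenever a configuration occurs infinitely often, so does every transition of the graph that leaves it.

Consider any subgraph of the exploring graph in which every configuration has an outgoing transition. A \emph{class} of this graph is a finite, nonempty, strongly connected set of configurations that no transition of the graph leaves. A state is \emph{visited} in a class if it is the current state of one of its configurations. An edge, or a state-action pair, is \emph{used} in the class if some transition of the class executes it.

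\begin{lemma}\label{lem:class}
\leavevmode
\begin{enumerate}[label=(\alph*)]
    \item In each such graph, a class is reachable from every configuration. The configurations that occur infinitely often in an exploring (greedy) run form a class of the exploring (greedy) graph.
    \item Let $s\in\start$, and let $w$ be a finite walk in a class of the greedy graph that is reachable from $(s,V)$. Then some greedy run from $(s,V)$ contains $w$ infinitely often.
    \item Every configuration $(s,V)$ of a class has a \emph{history}: a closed walk from $(s,V)$ that contains all transitions of the class. In particular, for every used pair $(t,a)$, the number $V(t,a)$ is written by a transition of the class that executes $(t,a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:write}, values never exceed the maximum of the rewards and the initial values. So only finitely many configurations are reachable from a given one \citep[Lemma~2.7]{avdb2016}. Together with fairness, this gives~(a). Strong connectivity gives~(c). For~(b), enter the class and then repeat forever a closed walk that contains $w$ and all transitions of the class.
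\end{proof}

\section{Exploration on nondeterministic tasks}
\label{sec:explore}

\subsection{Optimal value estimation}

A task is \emph{connected} if there is a path from every state to every state. The \emph{optimal value} $\opt(s)$ is the maximum of $\clamp{r-\ell K}$ over all nonempty paths from $s$, where $\ell$ is the number of edges and $r$ is the reward of the last edge. A value function $V$ is \emph{optimal} if $V[s]=\opt(s)$ for all $s$. It is \emph{consistent} if $V[s]=f_{s,a}(V[s'])$ for every edge $(s,a,s')$ with $a\in\pref(s,V)$. On deterministic tasks these notions agree with those of \citet{avdb2016}.

For $v:S\to\nat$, let $(Bv)(s)$ be the maximum of $f_{s,a}(v(s'))$ over the edges $(s,a,s')$. Splitting off the first edge of a path shows that
\begin{equation}\label{eq:bellman}
    \opt=B\,\opt.
\end{equation}

\begin{definition}
An action $a$ is \emph{tight} at $s$ if $f_{s,a}(\opt(s'))=\opt(s)$ for all $s'\in\delta(s,a)$. A task is \emph{tight} if every state has a tight action.
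\end{definition}

\begin{theorem}[Exploration]\label{theo:explore}
Let $T$ be a connected task.
\begin{enumerate}
    \item If $T$ is tight, then in every exploring run the value function is eventually fixed, optimal, and consistent.
    \item If $T$ is not tight, then in every exploring run some state value $V[s]$ changes infinitely often.
\end{enumerate}
\end{theorem}
\noindent We prove the theorem in Section~\ref{sub:explore-proof}. By \eqref{eq:bellman}, deterministic tasks are tight, so the first part contains Theorem~3.1 and Corollary~3.2 of \citet{avdb2016}. Tightness can be tested in polynomial time, since $\opt$ is determined by the rewards and the distances between states.

\begin{example}
Let $K=1$. Take states $1,2,3$ and actions $a,b$, with $\delta(1,a)=\set{2,3}$ and $\delta(1,b)=\set{1,2}$, both without reward. At states $2$ and $3$, both actions give reward $4$ and lead to $1$. The optimal values are $2,3,3$, and the task is tight. The values converge even though the outcomes of $(1,b)$ differ in quality. If we change $\delta(1,a)$ to $\set{1,3}$, no exploring run converges.
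\qed
\end{example}

\subsection{Proof of Theorem~\ref{theo:explore}}
\label{sub:explore-proof}

Let $\C$ be the class of an exploring run. By connectedness, all edges are used in $\C$. The first part of the theorem follows from Properties~\ref{prop:tight} and~\ref{prop:constant} below. The second part follows from Property~\ref{prop:constant}, because the preferred actions of an optimal and consistent value function are tight.

\begin{lemma}\label{lem:compare}
If $v\leq Bv$ and $Bw\leq w$, then $v\leq w$.
\end{lemma}
\begin{proof}
Otherwise, among the states with $v(s)>w(s)$, take one with the largest $v(s)$. Some edge $(s,a,s')$ satisfies
\[
    f_{s,a}(v(s'))\geq v(s)>w(s)\geq f_{s,a}(w(s'))\geq\clamp{R(s,a)-K}.
\]
Hence $v(s')>w(s')$ and $f_{s,a}(v(s'))=v(s')-K$. The latter gives $v(s')>v(s)$, against the choice of $s$.
\end{proof}

\begin{property}\label{prop:upper}
Throughout $\C$, we have $V[s]\leq\opt(s)$ for all $s$.
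\end{property}
\begin{proof}
Let $v(s)$ be the maximum of $V[s]$ over $\C$. Every entry of every value function in $\C$ is written in $\C$, so \eqref{eq:write} gives $v\leq Bv$. Now apply Lemma~\ref{lem:compare} and \eqref{eq:bellman}.
\end{proof}

\begin{property}\label{prop:tight}
If $T$ is tight, then all value functions in $\C$ are optimal.
\end{property}
\begin{proof}
Otherwise, among the states that have $V[s]<\opt(s)$ somewhere in $\C$, take one with the largest $\opt(s)$. Let $a$ be tight at $s$, and let $s'\in\delta(s,a)$. Since $\opt(s)>0$, we have $\opt(s)=\max(\opt(s'),R(s,a))-K$.

If $\opt(s')>R(s,a)$, then $\opt(s')>\opt(s)$, so $V[s']=\opt(s')$ throughout $\C$. If not, then $V[s']\leq\opt(s')\leq R(s,a)$ throughout $\C$. In both cases $\max(V[s'],R(s,a))-K=\opt(s)$.

So each execution of $(s,a)$ in $\C$ adds $\opt(s)-V[s]\geq0$ to $V(s,a)$. An entry that never decreases is constant on $\C$, by strong connectivity. But from a configuration with $V[s]<\opt(s)$ we can follow a shortest path to $s$, which leaves $V[s]$ unchanged, and then execute $a$. This strictly increases $V(s,a)$, a contradiction.
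\end{proof}

\begin{property}\label{prop:constant}
If all state values are constant on $\C$, then $\C$ has only one value function, and this function is optimal and consistent.
\end{property}
\begin{proof}
Write $v(s)$ for the constant value of $V[s]$. For each edge $e=(s,a,s')$, the increment $d(e)=\max(v(s'),R(s,a))-K-v(s)$ in \eqref{eq:update} is constant on $\C$. If $d(e)>0$, we could make $V(s,a)$ unbounded by repeatedly taking $e$ and returning to $s$ along a shortest path. So $d(e)\leq0$ for all $e$.

It follows that $Bv\leq v$, and hence $v=\opt$ by Lemma~\ref{lem:compare} and Property~\ref{prop:upper}. It also follows that no entry increases in $\C$, so all entries are constant. Consistency is then the equality in \eqref{eq:write}.
\end{proof}

\section{Greedy navigation on restartable tasks}
\label{sec:greedy}

\subsection{Learnability}

A task is \emph{restartable} if $\delta(s,a)=\start$ whenever $R(s,a)>0$. We put no restriction on the reward quantities. A run \emph{succeeds} if from some point on it never returns to a state without a reward in between. A task is \emph{learnable} if all its greedy runs succeed, whatever the initial values.

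The next example shows that learnability depends on the shape of the loops in a task.

\begin{example}\label{ex:loops}
Let $K=1$, let the actions be $a$ and $b$, and let $1$ be the only start state. We put $\delta(1,a)=\set2$ and $\delta(1,b)=\set3$. At state $3$, both actions give reward $5$ and restart the task. There are no other rewards. We complete the task in three ways, with both actions behaving alike at the remaining states:
\begin{enumerate}[label=(\Alph*)]
    \item $\delta(2,\cdot)=\set{2,3}$;
    \item $\delta(2,\cdot)=\set{4,3}$ and $\delta(4,\cdot)=\set{2,3}$;
    \item $\delta(2,\cdot)=\set{4}$ and $\delta(4,\cdot)=\set{2,3}$.
\end{enumerate}
All three violate assumption~(iv) from the introduction. To succeed, the agent has to give up action $a$ at state~$1$.

Task~(A) is essentially Example~4.3 of \citet{avdb2016}. The loop lowers $V[2]$, but the step to state $3$ restores it before state $1$ reads it. So once $(1,a)$ has a positive value, it is kept. In (B) and~(C), the agent can circle until $V[2]=0$ and then leave from state $4$. Now state $1$ reads the zero, and $(1,a)$ is unlearned.
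\qed
\end{example}

\subsection{Gates}

A task is \emph{live} if there is a reward path from every state. The definitions in this subsection and the next are for live tasks.

\begin{definition}
A rewardless edge $e=(s,a,s')$ is a \emph{retry} if every reward path from $s'$ departs from $s$ at some point. All other edges, including the rewarding ones, are \emph{exits}. For a retry $e$, the set $\pocket(e)$ consists of $s$ and all states that are reachable from $s'$ without departing from $s$.

A state is a \emph{gate} if each of its actions has a retry. A state $t$ is \emph{hidden} if $t\in\pocket(e)$ for a retry $e$ that departs from a gate other than $t$.
\end{definition}

In the language of flow graphs, $(s,a,s')$ is a retry when $s$ post-dominates $s'$ \citep{ferrante1987}. In Example~\ref{ex:loops}, state $2$ is a gate in~(A), there is no gate in~(B), and in~(C) state $4$ is a gate that hides state $2$.

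We will use two direct consequences of the definition.
\begin{enumerate}[label=(P\arabic*)]
    \item\label{p:pocket} Let $e$ be a retry that departs from $s$. Every reward path from a state of $\pocket(e)$ departs from $s$. Hence all edges departing from $\pocket(e)\setminus\set s$ are rewardless and end in $\pocket(e)$. By liveness, these edges lead from every state of the pocket to $s$.
    \item\label{p:exit} Every state has an exit, namely the first edge of a shortest reward path.
\end{enumerate}

\subsection{Habits}

A habit describes a behavior that the agent will never have a reason to abandon. For a set $H$ of edges, let $\dom(H)$ be the set of states from which they depart.

\begin{definition}
A set $H$ of edges, possibly empty, is a \emph{habit} if:
\begin{enumerate}[label=(H\arabic*)]
    \item\label{h:shape} at a gate in $\dom(H)$, it contains exactly the exits; at any other state of $\dom(H)$, it contains exactly the edges of one action;
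    \item\label{h:acyclic} its rewardless edges end in $\dom(H)$ and form no cycle;
    \item\label{h:hidden} no state of $\dom(H)$ is hidden; and,
    \item\label{h:height} every reward path in $H$ with $\ell$ edges ends with a reward larger than $\ell K$.
\end{enumerate}
The states of $\dom(H)$ that are not gates are \emph{committed} in $H$. Let $H^+$ consist of $H$ and all edges that depart from states that are not committed. We call $H$ \emph{bad} if $H^+$ contains a rewardless cycle and a path from a start state to that cycle. We call $H$ \emph{maximal} if no other habit contains it.
\end{definition}

Habits extend the strategies in the proof of \citet[Theorem~4.6]{avdb2016}. The main differences are that a habit does not refer to a value function and that it may pass through gates.

\subsection{Navigation results}

\begin{theorem}[Learnability]\label{theo:greedy}
For every restartable task $T$, the following are equivalent:
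\begin{enumerate}[label=(\arabic*)]
    \item $T$ is learnable;
    \item every greedy run on $T$ with all initial values zero succeeds;
    \item $T$ is live and has no bad maximal habit.
\end{enumerate}
\end{theorem}
\noindent We prove the theorem in Section~\ref{sub:greedy-proof}.

The condition becomes simpler when the rewards are \emph{large}, meaning that every nonzero reward exceeds $|S|K$. This covers the \emph{navigation problems} of \citet{avdb2016}, which have large rewards of a single quantity. We recall their notion of reducibility. Let $L_1$ be the set of states with a rewarding action, and let $L_{i+1}$ add to $L_i$ the states $s$ with $\delta(s,a)\subseteq L_i$ for some $a$. A state is \emph{reducible} if it lies in some $L_i$. We define a \emph{lure} to be a habit that contains a nonempty rewardless path from a start state to a gate.

\begin{corollary}\label{corol:large}
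A restartable task with large rewards is learnable if and only if it is live, its start states are reducible, and it has no lure.
\end{corollary}

\begin{corollary}\label{corol:easy}
A restartable task with large rewards and reducible start states is learnable in each of the following cases:
\begin{enumerate}[label=(\alph*)]
    \item the task is live, and every gate has an exit to a non-reducible state or has exits to all start states;
    \item from every non-reducible state to every start state there is a path whose inner states are non-reducible.
\end{enumerate}
\end{corollary}
\noindent Both corollaries are proved in Section~\ref{sub:corol-proof}. Case~(b) is Theorem~4.6 of \citet{avdb2016}, extended to arbitrary initial values and to several reward quantities. Case~(a) contains case~(b) and can also be tested in polynomial time. In particular, a live task without gates needs no paths back to the start states.

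\begin{example}
By Corollary~\ref{corol:large}, tasks (B) and~(C) of Example~\ref{ex:loops} are learnable and task~(A) is not. Now replace the reward in~(A) by any $r\geq1$, and apply Theorem~\ref{theo:greedy}. For $r\geq4$, a maximal habit that commits state $1$ to $a$ is bad. For $r\leq2$, state $1$ cannot be committed, so all habits are bad. For $r=3$, every maximal habit commits state $1$ to $b$. So task~(A) is learnable precisely when $r=3$. Raising the reward can thus destroy learnability.
\qed
\end{example}

The search over habits cannot be replaced by a polynomial-time test, unless $\mathrm{P}=\mathrm{NP}$. In the following theorem, tasks are given by explicit tables with rewards in binary.

\begin{theorem}[Complexity]\label{theo:conp}
Deciding whether a restartable task is learnable is coNP-complete. It is coNP-hard already for navigation problems with one start state in which all states but one have only deterministic actions.
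\end{theorem}
\noindent We prove the theorem in Section~\ref{sub:conp-proof}.

\begin{remark}[Random choices]
Suppose that ties are broken uniformly and that successors are drawn with fixed positive probabilities. The configurations reachable from an initial one then form a finite Markov chain. Almost surely, the chain enters a class and performs each finite walk of that class infinitely often. Moreover, each reachable class is entered with positive probability. So under condition~(3) the agent succeeds almost surely from all initial values. If~(3) fails, then from some start state the agent fails with positive probability, even with zero initial values.
\qed
\end{remark}

\begin{remark}[Restartability]\label{remark:restart}
\citet[Remark~4.7]{avdb2016} consider weakening restartability by asking only that rewards lead to reducible states. With their other assumptions unchanged, this does not suffice. Let $K=1$ and let $1$ be the start state. The pairs $(1,a)$, $(1,b)$, and $(2,b)$ give reward $4$ and lead to state $2$. Without reward, $\delta(2,a)=\set3$ and $\delta(3,\cdot)=\set{1,3}$. From zero values, the state sequence $1,2,3,1,2,3$ gives $V(2,a)=1$. At every later visit to state $2$, the last departure from state $3$ went to state $1$ and wrote $2$. So $(2,b)$ is never tried, and the loop at state $3$ recurs forever.
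\qed
\end{remark}

\subsection{Proof of Theorem~\ref{theo:greedy}}
\label{sub:greedy-proof}

Clearly (1) implies~(2). Next, suppose that some state has no reward path. From zero values the agent can follow a shortest path from a start state to that state, since all actions are preferred at a first visit. By Lemma~\ref{lem:class}, this walk extends to a greedy run. That run sees no further reward, so (2) fails.

We may therefore fix a task $T$ that is live and restartable. We show that (3) implies~(1) and that (2) implies~(3). From now on, all transitions are greedy.

\subsubsection{Proof intuition}

We match the classes of the greedy graph with habits. For each edge used in a class, we consider the least value written along it. The central fact is that these least values form a ramp along exits: a low value written at an exit can always be passed on to the preceding edge. To pass it on, the agent must reach a reward without spoiling the low value, restart, and return along the same route. The difficulty is that a greedy agent cannot choose its route freely. Retries are exempt from the ramp, because a value written at a retry is always overwritten before the next reward. This is how gates enter the theorem.

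\subsubsection{Moving inside a class}

We begin by showing that on a closed walk, an update never makes the chosen action lose its preference. Similar observations underlie the analysis of greedy payoff assessments by \citet{sarin1999}. For Q-learning with a fixed tie-breaking order, see also Lemma~2 of \citet{collusion2026}.

\begin{property}[Persistence]\label{prop:persist}
Suppose that a transition from $(s,V)$ to $(s',V')$ with action $a$ lies on a closed walk. Then $a\in\pref(s,V')$, so the written value equals $V'[s]$. This applies to all transitions of a class.
\end{property}
\begin{proof}
Let $\Phi(V)=\sum_{t,b}V(t,b)-\sum_tV[t]$. Since $V(s,a)=V[s]$, a greedy transition changes $\Phi$ by $V'(s,a)-V'[s]\leq0$. On a closed walk, all these changes must be zero.
\end{proof}

In particular, following a preferred path inside a class keeps that path preferred. The next property extends an argument that \citet{avdb2016} use for rewardless cycles of configurations.

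\begin{property}[Draining]\label{prop:drain}
\leavevmode
\begin{enumerate}[label=(\alph*)]
    \item On a closed walk whose largest reward is $r\geq0$, all written values are at most $\clamp{r-K}$.
    \item Let $(s,V)$ lie in a class of the greedy graph. Let $\Gamma$ be a preferred simple cycle through $s$, with largest reward $r\geq0$. Then the agent can go around $\Gamma$ forever, and eventually all written values are at most $\clamp{r-K}$.
\end{enumerate}
\end{property}
\begin{proof}
(a) Let $w$ be the largest written value. By persistence, and because the walk is closed, each value $V[s']$ that is read on the walk is also written on it. So $w\leq\clamp{\max(w,r)-K}$, which implies $w\leq\clamp{r-K}$.

(b) By persistence, $\Gamma$ stays preferred. The resulting sequence of configurations is eventually periodic, and (a) applies to a period.
\end{proof}

Let $\C$ be a class of the greedy graph. Then \emph{$\C$ contains a rewarding transition}. Indeed, otherwise all visited states would have value zero throughout $\C$, by persistence and Property~\ref{prop:drain}(a). All their edges would then be used, and by liveness one of these is rewarding.

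By restartability, we can \emph{redirect} a rewarding transition to any start state, by changing only its successor. Hence all start states are visited in $\C$.

For each used edge $e$, let $\low(e)$ be the least value that a transition of $\C$ writes along $e$.

\begin{property}[Pockets]\label{prop:pocket}
Let $(s,V)\in\C$, and let $e=(s,a,s')$ be a retry with $a\in\pref(s,V)$. Every state of $\pocket(e)$ can be reached from $(s,V)$ by a rewardless walk. Moreover, $e$ and all edges departing from $\pocket(e)\setminus\set s$ are used and have $\low=0$.
\end{property}
\begin{proof}
Consider the subgraph that is reachable from $(s,V)$ when we depart from $s$ only along $e$. Persistence keeps this departure available. By \ref{p:pocket}, the subgraph stays in $\pocket(e)$ and has no rewards. Let $\D$ be one of its classes. By Property~\ref{prop:drain}(a), all transitions of $\D$ write zero, so all states visited in $\D$ have value zero there. Hence $\D$ uses all edges departing from its visited states other than $s$. By \ref{p:pocket}, it visits $s$. It therefore uses $e$ and visits the entire pocket.
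\end{proof}

\subsubsection{The ramp of least values}

The following property is the core of the proof.

\begin{property}[Ramp]\label{prop:ramp}
Let $\C$ be a class of the greedy graph.
\begin{enumerate}[label=(\alph*)]
    \item Every simple rewardless cycle of used edges is followed by a walk in $\C$, and its edges have $\low=0$.
    \item Every used pair $(s,a)$ with $R(s,a)>0$ has an edge $e$ with $\low(e)\leq\clamp{R(s,a)-K}$.
    \item If $e$ is a used rewardless edge that ends in $s$, and $e'$ is a used exit that departs from $s$, then $\low(e)\leq\clamp{\low(e')-K}$.
\end{enumerate}
\proofapp{app:ramp}
\end{property}

\subsubsection{From classes to habits and back}

Call a visited state $s$ \emph{free} in $\C$ if $V[s]=0$ in some configuration of $\C$. We note three facts.
\begin{enumerate}[label=(F\arabic*)]
    \item\label{f:all} At a free state $s$, all edges are used, and every action has an edge with $\low=0$. To see this, walk from a configuration with $V[s]=0$ until $s$ is first the current state. All actions are then preferred and have value zero, and Lemma~\ref{lem:class}(c) applies.
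    \item\label{f:zero} A used edge with $\low=0$ departs from a free state, by persistence.
    \item\label{f:gate} A used retry departs from a free state, by Property~\ref{prop:pocket} and \ref{f:zero}. In particular, visited gates are free.
\end{enumerate}

\begin{property}\label{prop:extract}
Let $\C$ be a class of the greedy graph. Choose one used action at every visited state that is not free. Let $H$ consist of the edges of the chosen actions, together with the exits of each visited gate whose exits all have $\low>0$. Then $H$ is a habit, and its committed states are the visited states that are not free.
\end{property}
\begin{proof}
Let $Y$ be the set of visited states at which every used exit has $\low>0$. By \ref{f:zero}, it contains the visited states that are not free. A free state in $Y$ is a gate, because the edges with $\low=0$ from \ref{f:all} must be retries. Using \ref{p:exit}, we get $\dom(H)=Y$. Fact \ref{f:gate} gives \ref{h:shape} and the claim about committed states. By \ref{f:all} and \ref{f:gate}, all edges of $H$ are used exits, so they have $\low>0$.

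Let $e\in H$ be rewardless and end in $s$. By Property~\ref{prop:ramp}(c), every used exit $e'$ departing from $s$ satisfies
\begin{equation}\label{eq:climb}
    \low(e')\geq\low(e)+K.
\end{equation}
So $s\in Y$, and $\low$ strictly increases along rewardless paths in $H$. This gives \ref{h:acyclic}.

Let $e_1,\ldots,e_\ell$ be a reward path in $H$ with reward $r$. By Property~\ref{prop:ramp}(b), we may change the successor of $e_\ell$ so that $0<\low(e_\ell)\leq r-K$. Then \eqref{eq:climb} gives $0<\low(e_1)\leq r-\ell K$, which is \ref{h:height}.

Finally, suppose that $y\in Y$ is hidden by a retry $e$ at a gate $g$. By \ref{h:acyclic}, there is a reward path in $H$ from $y$, and by \ref{p:pocket} it departs from $g$. So $g$ is visited and free, and $e$ is used. By Property~\ref{prop:pocket}, all edges departing from $y$ are used and have $\low=0$. One of them is an exit, contradicting $y\in Y$. This gives \ref{h:hidden}.
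\end{proof}

In the other direction, the agent never loses a habit.

\begin{property}\label{prop:keep}
Let $H$ be a habit, and let $\D$ be a class of a subgraph of the greedy graph. Suppose that at each visited state that is committed in $H$, the action of $H$ is used in $\D$. Then every transition of $\D$ along an edge of $H$ writes a positive value.
\end{property}
\begin{proof}
For $s\in\dom(H)$, let $\theta(s)$ be the minimum of $r-\ell K$ over the reward paths in $H$ from $s$, where $\ell$ is the number of edges and $r$ the reward. By \ref{h:acyclic} and \ref{h:height}, this number exists and is positive. We show that every transition of $\D$ along an edge $(s,a,s')\in H$ writes at least $\theta(s)$. We use induction on the length of a longest reward path in $H$ from $s$.

A rewarding edge writes at least $R(s,a)-K\geq\theta(s)$. For a rewardless edge we have $\theta(s')\geq\theta(s)+K$, so it suffices to show that $V[s']\geq\theta(s')$ in the source configuration $(s,V)$.

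If $s'$ is committed, with action $b$, then $V(s',b)$ is written in $\D$ along an edge of $H$. By induction, $V[s']\geq V(s',b)\geq\theta(s')$.

If $s'$ is a gate, consider the last departure from $s'$ in a history of $(s,V)$. Were it a retry $e$, we would have $s\in\pocket(e)$. Since $s\neq s'$ by \ref{h:acyclic}, the state $s$ would be hidden, against \ref{h:hidden}. So the last departure is an exit, and it belongs to $H$. By induction it wrote at least $\theta(s')$, and that entry is unchanged in $V$.
\end{proof}

\subsubsection{Completing the proof}

\paragraph*{(3) implies (1)}
Suppose that a greedy run does not succeed, and let $\C$ be its class. The edges used in $\C$ contain a simple rewardless cycle $\Gamma$. Its states are free, by Property~\ref{prop:ramp}(a) and \ref{f:zero}. Let $p$ be a shortest path of used edges from a start state to $\Gamma$. Apply Property~\ref{prop:extract}, choosing the actions of $p$ at the states of $p$ that are not free. The resulting habit $H$ has both $p$ and $\Gamma$ inside $H^+$.

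Extend $H$ to a maximal habit $H_1$. Visited states outside $\dom(H)$ are free, so all their actions are used. Hence Property~\ref{prop:keep} applies to $H_1$ and $\C$, and every used edge of $H_1$ has $\low>0$. By \ref{f:all}, no free state is committed in $H_1$. So $H_1^+$ and $H^+$ have the same edges at all visited states, and $H_1$ is bad.

\paragraph*{(2) implies (3)}
Let $H$ be a bad maximal habit. Begin at a start state with all values zero, and consider the subgraph reachable by greedy transitions along edges of $H^+$. At a committed state, the actions outside $H$ keep value zero, so the action of $H$ is always preferred. Hence every configuration of the subgraph has an outgoing transition. Let $\C$ be a class of the subgraph.

By Property~\ref{prop:keep} and Lemma~\ref{lem:class}(c), the action of $H$ has a positive value throughout $\C$ at every visited committed state. It is thus the only preferred action there. At the other states, $H^+$ imposes no restriction. So $\C$ is a class of the entire greedy graph.

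Let $H_\C$ be a habit obtained from $\C$ by Property~\ref{prop:extract}. The habits $H$ and $H_\C$ have the same edges at every state of $\dom(H)\cap\dom(H_\C)$. So a rewardless path or reward path in $H\cup H_\C$ lies entirely in any of the two habits that contains its first edge. It follows that $H\cup H_\C$ is a habit, and maximality gives $H_\C\subseteq H$.

Consequently, every visited state is committed in $H$ or is free. In both cases, all edges of $H^+$ that depart from it are used. Since all start states are visited and $H$ is bad, the used edges contain a simple rewardless cycle. By Property~\ref{prop:ramp}(a), some walk in $\C$ follows this cycle. By Lemma~\ref{lem:class}(b), some greedy run from zero values does not succeed.
\qed

\subsection{Proof of Corollaries~\ref{corol:large} and~\ref{corol:easy}}
\label{sub:corol-proof}

With large rewards, \ref{h:height} follows from \ref{h:acyclic}, because a reward path in $H$ has at most $|S|$ edges. Also, \emph{gates and hidden states are not reducible}. Indeed, every state of $L_i$ has a reward path that departs only from $L_i$. So the action that first puts a state into a layer has no retry, and the state is not a gate. By \ref{p:pocket}, it is then not hidden either.

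\paragraph*{Corollary~\ref{corol:large}}
By Theorem~\ref{theo:greedy}, we may assume that the task is live.

At a non-reducible state, every action is rewardless and has a non-reducible successor. Each set $H^+$ contains all edges of at least one action at every state. So if a start state is non-reducible, all habits are bad.

If there is a lure, extend it to a maximal habit $H$. Then $H$ leads from a start state to a gate $g$. Let $e$ be a retry at $g$. No state of $\pocket(e)$ is committed, so by \ref{p:pocket} the set $H^+$ contains a rewardless cycle through $e$. Hence $H$ is bad.

Conversely, suppose that the start states are reducible and that there is no lure. Let $H$ be a maximal habit. We claim that $\dom(H)$ contains all reducible states. Otherwise, take a missing state $s$ in the lowest possible layer, and add the edges of the action that puts $s$ into that layer. They are rewarding or end in $\dom(H)$, and no rewardless edge of $H$ ends in $s$. Since $s$ is neither a gate nor hidden, we would obtain a larger habit.

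So $\start\subseteq\dom(H)$. No start state is a gate and $H$ is not a lure. Hence, from the start states, $H^+$ reaches only committed states. By \ref{h:acyclic}, $H$ is not bad.
\qed

\paragraph*{Corollary~\ref{corol:easy}}
(a) Suppose that a lure $H$ leads from a start state $s_0$ to a gate. By \ref{h:acyclic}, a rewardless path in $H$ leads from $s_0$ to a gate $g$ from which no further gate is reachable by rewardless edges of $H$. The states after $g$ along such edges are committed, so they are reducible by induction along the acyclic order. All exits of $g$ are rewardless and lie in $H$. Thus they all end in reducible states, and by \ref{h:acyclic} none ends in $s_0$. This contradicts the assumption, so Corollary~\ref{corol:large} applies.

(b) We verify~(a). The task is live, because every state has a path to a reducible state. Let $g$ be a gate and $s_0$ a start state. Take a shortest path from $g$ to $s_0$ whose inner states are non-reducible, and continue it with a reward path that departs only from reducible states. Only the first edge departs from $g$, so that edge is an exit. It ends in a non-reducible state or in $s_0$.
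\qed

\subsection{Proof of Theorem~\ref{theo:conp}}
\label{sub:conp-proof}

\paragraph*{Membership}
Liveness, retries, gates, and hidden states can be computed by graph searches. For a live task, we use a bad maximal habit $H$ as a certificate of non-learnability. Conditions \ref{h:shape}--\ref{h:hidden} and badness are easy to test. For \ref{h:height}, we compute the numbers $\theta(s)$ from the proof of Property~\ref{prop:keep} along the acyclic order.

For maximality, suppose that $H\subsetneq H_1$ for a habit $H_1$. By \ref{h:acyclic}, some state in $\dom(H_1)\setminus\dom(H)$ has no rewardless edge of $H_1$ to a state outside $\dom(H)$. Adding the edges of $H_1$ at this state to $H$ already gives a habit. So it suffices to test the at most $|S||A|$ extensions by a single state.

\paragraph*{Hardness}
The following problem is NP-complete \citep{fortune1980}: given a directed graph $(N,E)$ and distinct vertices $x_1,y_1,x_2,y_2$, are there vertex-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$?

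We build a task with states $N\cup\set{s_0,g}$, start state $s_0$, and actions $N\cup\set{\mathit{go},\mathit{back}}$. Rewarding actions give $(|N|+2)K+1$ and lead to $s_0$.
\begin{itemize}
    \item At $s_0$, action $\mathit{go}$ leads to $x_1$, and all other actions are rewarding.
    \item At $g$, every action has the successors $g$ and $x_2$.
    \item At $u\in N$, each action $v$ with $(u,v)\in E$ leads to $v$. Action $\mathit{go}$ leads to $g$ if $u=y_1$ and is rewarding if $u=y_2$. All remaining actions lead to $s_0$.
\end{itemize}
There are no other rewards. Deleting unreachable states does not affect the argument below.

The task is live and $s_0$ is reducible. At every state other than $g$, action $\mathit{back}$ has no retry. The retries at $g$ are its self-loops. So $g$ is the only gate, and no state is hidden. By Corollary~\ref{corol:large}, it remains to show that a lure exists exactly when the disjoint paths exist.

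Given disjoint paths, which we may take to be simple, consider the route
\[
    s_0\to x_1\to\cdots\to y_1\to g\to x_2\to\cdots\to y_2.
\]
Its edges, all exits of $g$, and the rewarding edge at $y_2$ together form a lure.

Conversely, a lure contains a reward path from $s_0$ that passes through $g$. By \ref{h:acyclic}, this path departs from no state twice. So its rewarding edge does not depart from $s_0$, and hence departs from $y_2$. The path therefore has the displayed form, and it yields the two disjoint paths.
\qed

\section{Conclusion and further work}
\label{sec:conclusion}

We have described exactly when exploration converges on a connected task, and exactly when greedy navigation succeeds on a restartable task. Three questions remain open.

\paragraph*{Tasks without restarts}
The proof of Property~\ref{prop:ramp} uses restarts to bring the agent back to the beginning of a route. Remark~\ref{remark:restart} shows that the earlier sufficient condition fails without them. Learnability of general tasks is coNP-hard by Theorem~\ref{theo:conp}, but we do not know whether it is in coNP.

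\paragraph*{Learning time}
Our results concern eventual behavior. It would be useful to know which learnable tasks are learned in polynomial expected time when the choices are random.

\paragraph*{Slower updates}
\citet{avdb2016} also suggest a rule that lowers a value by at most $K$ per step. The value of a state then depends on more than its last departure, and we do not know whether the same tasks are learnable.

\newpage
\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}
\addtocontents{toc}{\protect\setcounter{tocdepth}{0}}

\section{Proof details of Theorem~\ref{theo:greedy}}

We fix a live restartable task and a class $\C$ of its greedy graph. All configurations and walks below lie in $\C$. From each configuration, some walk leads to a rewarding transition. We often use that the values at a state change only when the agent departs from that state.

\subsection{Auxiliary properties of walks}

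We first recall the last-departure construction, familiar from the generation of random spanning trees.

\begin{property}\label{prop:erase}
Consider a nonempty walk from state $x$ to state $y$ that is not at $y$ at any intermediate position. We allow $x=y$. At the end of the walk there is a nonempty preferred path from $x$ to $y$ that consists of edges of the walk and departs from no state twice.
\end{property}
\begin{proof}
Start at $x$, and repeatedly follow the edge of the last departure from the current state, until $y$ is reached. The times of these departures strictly increase, so the process ends and departs from no state twice. The edges are preferred by persistence.
\end{proof}

The next property says that a low value written at an exit can survive until the next reward.

\begin{property}[Escape]\label{prop:escape}
Let $t$ be a transition along a rewardless exit $(u,a,v)$ that writes $x$. There is a walk that begins with $t$, in which only the last transition is rewarding, such that this last transition does not depart from $u$, and $V[u]\leq x$ at the end.
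\end{property}
\begin{proof}
Since the edge is an exit, some reward path from $v$ does not depart from $u$. Let $q$ be a shortest such path. It departs from distinct states $v_1=v,v_2,\ldots,v_n$. Put $v_0=u$.

We build the walk in stages $j=1,\ldots,n$. At the beginning of stage $j$, the walk is rewardless, the agent is at $v_j$, the path $v_0\to\cdots\to v_j$ is preferred, and $V[u]\leq x$. For $j=1$ this holds right after $t$, by persistence.

In stage $j$, follow a walk towards a rewarding transition. Stop after the first transition that is rewarding or ends in $\set{v_0,\ldots,v_j}$. If that transition is rewarding, we are done, because this stage has not departed from $u$.

Otherwise the agent has arrived without reward at some $v_i$ with $i\leq j$, and this stage has not departed from $v_0,\ldots,v_{j-1}$. The path from Property~\ref{prop:erase}, together with $v_i\to\cdots\to v_j$, is a preferred simple rewardless cycle. By Property~\ref{prop:drain}(b), we can go around this cycle until all its states have value zero, and stop at $v_j$. The path $v_0\to\cdots\to v_j$ is still preferred, and $V[u]$ is unchanged or zero.

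Now all actions are preferred at $v_j$, so we can take the $j$-th edge of $q$. If $j<n$, this begins stage $j+1$. If $j=n$, the edge is rewarding and we are done.
\end{proof}

\subsection{Auxiliary properties of trails}

A \emph{trail} is a rewardless path $p=s_0\to\cdots\to s_k$ of used edges, with $k\geq0$ and $s_0\in\start$, such that $s_0,\ldots,s_{k-1}$ are distinct. It is \emph{open} if $s_k$ differs from all these states. A configuration $(s_k,V)$ \emph{supports} $p$ if $p$ is preferred in $V$. If such a configuration exists, we call $p$ \emph{supported}.

For $k\geq1$, let $\low(p)$ be the least value written by a transition along the last edge of $p$ whose target configuration supports $p$. If there is no such transition, put $\low(p)=\infty$. Clearly $\low(p)\geq\low(e)$ for the last edge $e$. We will show that equality holds: the least value can be written while the entire trail is preferred.

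\begin{property}\label{prop:replay}
For every $k\geq0$, and every supported trail $p=s_0\to\cdots\to s_k$:
\begin{enumerate}[label=(T\arabic*)]
    \item\label{t:unlock} if $p$ is open, some configuration that supports $p$ prefers all used actions at $s_k$;
    \item\label{t:back} if $k\geq1$, then $\low(p)\leq\clamp{\low(e')-K}$ for every used exit $e'$ departing from $s_k$;
    \item\label{t:equal} if $k\geq1$, then $\low(p)=\low(e)$ for the last edge $e$ of $p$.
\end{enumerate}
\end{property}
\begin{proof}
Trails have at most $|S|$ edges, so we can use downward induction on $k$. Assume \ref{t:equal} for supported trails with $k+1$ edges. Write $s=s_k$. We begin with two observations that do not need the induction hypothesis.

\paragraph*{Closing a trail}
Call $p$ \emph{closable} if $k\geq1$ and some rewardless walk, possibly empty, leads from a configuration that supports $p$ to one of $s_0,\ldots,s_{k-1}$. If $p$ is not open, it is closable by the empty walk.

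We claim that a closable trail has $\low(p)=0$. Stop the walk at the first such state $s_i$, so that $p$ is still preferred. Take the part of $p$ from $s_i$ onwards, and if the walk is nonempty, append the path from Property~\ref{prop:erase}. This gives a preferred simple rewardless cycle that contains the last edge of $p$. Going around it keeps $p$ preferred. By Property~\ref{prop:drain}(b), the last edge of $p$ eventually writes zero.

\paragraph*{Repeating a trial}
Suppose that $p$ is open, and that a configuration supporting $p$ prefers a rewarding action $b$ at $s$. By restartability, $p$ followed by $(s,b,s_0)$ is a preferred simple cycle. By Property~\ref{prop:drain}(b), when we keep going around it, eventually we always have
\begin{equation}\label{eq:trial}
    V[s]\leq\clamp{R(s,b)-K}\leq\low(e')\qquad\text{for every edge $e'$ of $(s,b)$}.
\end{equation}
The second inequality follows from the equality in \eqref{eq:write}.

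\paragraph*{Proof of \ref{t:unlock}}
Let $m$ be the minimum of $V[s]$ over $\C$. By persistence, every value written at $s$ is at least $m$. By Lemma~\ref{lem:class}(c), every used action at $s$ therefore has value at least $m$ throughout $\C$. So it suffices to find a configuration that supports $p$ and has $V[s]\leq m$.

Take a configuration that supports $p$, and an action $b$ that it prefers at $s$. Somewhere in $\C$ we have $V(s,b)\leq m$. By Lemma~\ref{lem:class}(c), some edge $e'$ of $(s,b)$ has $\low(e')\leq m$. If $b$ is rewarding, we repeat the trial until \eqref{eq:trial} holds, and stop at $s$.

Otherwise $pe'$ is a trail, and taking $e'$ shows that it is supported. By the induction hypothesis, some configuration supports $pe'$ and has $V[s]=\low(e')\leq m$. From there, walk towards a reward, but stop as soon as the agent is at a state of $p$, possibly at once. If a rewarding transition comes first, redirect it to $s_0$. So far we have not departed from any state of $p$. Now follow $p$ to $s$. This keeps $p$ preferred and leaves $V[s]$ unchanged.

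\paragraph*{Proof of \ref{t:back}}
We may assume that $p$ is not closable, so $p$ is open. By \ref{t:unlock}, some configuration supports $p$ and prefers the action of $e'$. If $e'$ is rewarding, we repeat the trial. Once \eqref{eq:trial} holds, the last edge of $p$ writes at most $\clamp{\low(e')-K}$, as required.

Otherwise $pe'$ is a supported trail. By the induction hypothesis, some transition $t$ along $e'$ writes $\low(e')$ and ends in a configuration that supports $pe'$. Since $t$ changes values only at $s$, its source configuration supports $p$.

Extend $t$ to a walk as in Property~\ref{prop:escape}. Because $p$ is not closable, this walk never departs from $s_0,\ldots,s_{k-1}$. Redirect its last transition to $s_0$. That transition does not depart from $s$, so we still have $V[s]\leq\low(e')$. The agent is now at $s_0$ and $p$ is preferred. When we follow $p$, the last edge writes at most $\clamp{\low(e')-K}$ and ends in a configuration that supports $p$.

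\paragraph*{Proof of \ref{t:equal}}
It suffices to show $\low(p)\leq\low(e)$, so again we may assume that $p$ is not closable. Put $u=s_{k-1}$, and note that $u\neq s$. Take a transition along $e$ that writes $\low(e)$, with source configuration $(u,V)$. Let $e'$ be the edge of the last departure from $s$ in a history of $(u,V)$. Then $V[s]\geq\low(e')$.

Suppose that $e'$ is a retry. After that departure, the history reaches $u$ without departing from $s$, so $u\in\pocket(e')$. By \ref{t:unlock}, some configuration supports $p$ and prefers the action of $e'$. By Property~\ref{prop:pocket}, a rewardless walk leads from this configuration to $u$. But then $p$ is closable, contrary to our assumption.

So $e'$ is an exit, and \ref{t:back} gives
\[
    \low(p)\leq\clamp{\low(e')-K}\leq\clamp{V[s]-K}=\low(e).\qedhere
\]
\end{proof}

\subsection{Proof of Property~\ref{prop:ramp}}
\label{app:ramp}

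\emph{Every trail is supported.} For trails without edges, this holds because all start states are visited. If $pe$ is a trail and $p$ is supported, then $p$ is open. By \ref{t:unlock}, we can take $e$ from a configuration that supports $p$. By persistence, the resulting configuration supports $pe$.

\emph{Every visited state is the end of an open trail.} Take a history of a configuration at that state. The part after its last rewarding transition is a rewardless path of used edges from a start state. Removing cycles from this path gives an open trail.

\medskip
(a) Let $\Gamma$ be a simple rewardless cycle of used edges. A shortest trail to a state of $\Gamma$, followed by one round of $\Gamma$, is again a trail. In a configuration that supports it, the agent is on $\Gamma$ and $\Gamma$ is preferred. Now apply Property~\ref{prop:drain}(b).

\medskip
(b) Take an open trail from a start state $s_0$ to $s$. By \ref{t:unlock}, some configuration supports it and prefers $a$. The trail and the edge $(s,a,s_0)$ form a preferred simple cycle. By Property~\ref{prop:drain}(b), this edge has $\low\leq\clamp{R(s,a)-K}$.

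\medskip
(c) Take an open trail to the state from which $e$ departs, and append $e$. The result is a trail $p$, and it is supported. By \ref{t:equal} and \ref{t:back}, we have $\low(e)=\low(p)\leq\clamp{\low(e')-K}$.
\qed

\end{document}
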